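# A Short Analysis of Thompson Sampling for Controlling Unknown Linear Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that does not know the drift of a linear diffusion must estimate it from the trajectory it is steering. Thompson sampling does this by occasionally drawing drift matrices from a Gaussian posterior and applying the feedback that is optimal for the draw. Assuming that the process stays stable, Faradonbeh, Shirani, and Bayati (2022) bound the regret of this policy by order $T^{1/2}\log T$ and its squared estimation error by order $T^{-1/2}\log T$.

We give a short, self-contained proof of their theorem. It follows the determinant of the posterior precision matrix over a few consecutive episodes, and needs neither optimality manifolds nor limiting random matrices. It also improves the factor $\log T$ to $\exp(C\sqrt{\log\log T})$. Separately, we show that stability is necessary for the conclusion, and that its probability tends to one as the initial exploration phase lengthens.

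## 1. Introduction

In adaptive control, every action both incurs a cost and produces data. A fixed linear feedback reveals only the closed-loop dynamics, so a controller that settles too early may never learn that it is wrong. Thompson sampling (TS) keeps the feedback moving by optimizing for a random draw from the posterior (Thompson 1933).

Faradonbeh, Shirani, and Bayati (2022), henceforth FSB, analyze TS for linear diffusions with quadratic cost. Their main result, Theorem 2 of their paper, gives square-root rates for regret and estimation. The difficulty is that the amount of randomization depends on the past data, which in turn depend on the past randomization. FSB explain that this loop corrects itself, and study it through a limit formula for a Schur complement of the precision matrix. We show that a scalar inequality for the determinant is enough.

Subsection 1.1 illustrates the idea, and Subsection 1.2 summarizes the results. Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the main theorem. Section 5, on which that proof does not depend, examines the stability assumption, and Section 6 concludes. The lemmas are stated and proved in the appendices.

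### 1.1. An Illustrative Example: A Scalar Process

This subsection is informal and is not used in the proofs. Suppose that the state and the action are scalars, and that at time $\tau$ the $2\times2$ precision matrix has least eigenvalue $\lambda$. The sample then fluctuates by $\lambda^{-1/2}$ along the corresponding eigenvector, and the feedback gain moves by a comparable amount. An episode of length about $\tau$ adds information $\tau/\lambda$ in that direction. It therefore multiplies the determinant by at least about $\tau/\lambda^2$.

Suppose we also know that the determinant grows by at most $e^{Cr^2}$ over $r$ episodes. Then $(\tau/\lambda^2)^r\le e^{Cr^2}$, so $\lambda\ge e^{-Cr}\tau^{1/2}$. An estimate that is loose by $e^{Cr^2}$ has produced one that is loose by only $e^{Cr}$. This gain lets an induction over episodes close.

### 1.2. Main Results and Contributions

Theorem 1 recovers both bounds of FSB for the same algorithm, in all dimensions, and with a smaller logarithmic factor. Theorem 2 shows that the stability hypothesis cannot be weakened. It also gives a version that assumes no stability and holds uniformly in time with high probability.

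The original proof rests on FSB's Lemmas 6–12, together with their Lemmas 2 and 5. We use none of these. The proof here consists of one induction and four short lemmas, with the following simplifications.

1. **Exploration.** The optimality manifold, the block inversions, and the limiting random matrix are replaced by a one-dimensional Gaussian small-ball bound and a telescoping product of determinants (Lemma 3).
2. **Riccati sensitivity.** One exact identity shows both that the gain is Lipschitz and that it must react to the randomization (Lemma 1). No derivatives or Jordan forms appear.
3. **State covariances.** Itô's formula and the Cauchy–Schwarz inequality replace concentration bounds for double stochastic integrals (Lemma 4).
4. **Regret.** The textbook completion of squares replaces the discretized comparison of policies.

## 2. Relevant Literature

Adaptive control of linear diffusions was first studied through long-run average optimality, for example by Duncan, Guo, and Pasik-Duncan (1999). Square-root regret is known for randomized certainty equivalence (Faradonbeh 2022). Cohen, He, and Wang (2026) bound the Bayesian regret of TS in diffusion games with a known input matrix. We know of no proof of FSB's theorem other than their own.

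In discrete time, the closest work is Faradonbeh, Tewari, and Michailidis (2020), which gives almost sure rates for episodic TS. Abeille and Lazaric (2018) and Kargin et al. (2022) analyze variants that scale the perturbation by a confidence radius, and argue through the probability of an optimistic draw.

Several ingredients come from regression and linear bandits. Determinant potentials go back at least to Lai and Wei (1982). Lemma 2 is the method of mixtures (de la Peña, Lai, and Shao 2009; Abbasi-Yadkori, Pál, and Szepesvári 2011), with the mixing distribution matched to the expected design. It is known that good conditioning yields iterated-logarithm confidence radii (Whitehouse, Wu, and Ramdas 2023). Banerjee et al. (2022) study square-root growth of the least eigenvalue in bandits. Varying the sample along one direction, in order to convert posterior width into exploration, appears in Abeille, Janz, and Pike-Burke (2025).

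On the control side, subtracting two Riccati equations is a classical device (Lancaster and Rodman 1995). Lemma 1(b) is a quantitative relative of the identifiability results of Polderman (1986) and Faradonbeh, Tewari, and Michailidis (2020). Lemma 4 tests the Riccati equation against empirical second moments, in the spirit of the data-driven Riccati equation of Rantzer (2023).

## 3. Problem Statement

### 3.1. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\underline\lambda$ and $\overline\lambda$ for extreme eigenvalues, and $\preceq$ for the semidefinite order. We abbreviate
$$X\approx_a Y\quad\Longleftrightarrow\quad e^{-a}Y\preceq X\preceq e^{a}Y .$$
A matrix is Hurwitz if all its eigenvalues have negative real parts.

The letter $C$ denotes a deterministic constant that may change from line to line. It may depend on the system, the cost, the prior, and the design parameters $K_{\rm in},\sigma_w,\underline\alpha,\overline\alpha$ introduced below. It depends on the initial time $\tau_0$ only through $\min(\tau_0,1)$. Constants implied by $O(\cdot)$ may depend on the sample path.

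We use two standard facts from stochastic calculus (see Karatzas and Shreve 1991).

- **(F1)** A continuous local martingale $N$ satisfies $N_T=O(\sqrt{T\log\log T})$ almost surely on the event $\{\langle N\rangle_T=O(T)\}$. This is the law of the iterated logarithm after a time change.
- **(F2)** An Ornstein–Uhlenbeck process $x^\star$ with Hurwitz drift matrix almost surely satisfies $\int_0^T\|x^\star_t\|^2dt=O(T)$ and $\|x^\star_T\|^2=O(\log T)$.

### 3.2. Diffusion Control by Thompson Sampling

The state $x_t\in\mathbb R^p$ starts from a fixed $x_0$, and the action is $u_t\in\mathbb R^q$. With $z_t=[x_t^\top,u_t^\top]^\top$, the dynamics are
$$dx_t=\theta_0^\top z_t\,dt+dW_t . \tag{1}$$
The unknown parameter $\theta_0=[A_0,B_0]^\top$ is stabilizable, and $W$ is a Wiener process with covariance $\Sigma\succ0$. As in FSB, the running cost is $z_t^\top Qz_t$ with $Q=\mathrm{diag}(Q_x,Q_u)\succ0$.

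For stabilizable $\theta=[A,B]^\top$, the Riccati equation
$$A^\top P+PA-PBQ_u^{-1}B^\top P+Q_x=0 \tag{2}$$
has a unique positive definite solution $P=P(\theta)$. Define
$$K(\theta)=-Q_u^{-1}B^\top P,\qquad L(\theta)=\begin{bmatrix}I\\K(\theta)\end{bmatrix},\qquad D(\theta)=\theta^\top L(\theta).$$
The matrix $D(\theta)$ is Hurwitz. Stabilizable parameters form an open set of full Lebesgue measure, on which $P$ is continuous (Lancaster and Rodman 1995). Expanding the square below and using (2) gives, for all $z=[x^\top,u^\top]^\top$,
$$z^\top Qz+2x^\top P(\theta)\,\theta^\top z=\big\|Q_u^{1/2}(u-K(\theta)x)\big\|^2 . \tag{3}$$

Let $P_\star,K_\star,L_\star$ be the values at $\theta_0$. Let $x^\star,z^\star$ be the trajectory of (1) under the optimal feedback $K_\star$. Then
$$\mathrm{Regret}(T)=\int_0^T\big(z_t^\top Qz_t-z_t^{\star\top}Qz_t^\star\big)\,dt .$$

The policy takes a prior mean $\mu$, a prior precision $\Lambda\succ0$, and deterministic times $0<\tau_0<\tau_1<\cdots$ satisfying
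$$0<\underline\alpha\le\frac{\tau_{n+1}-\tau_n}{\tau_n}\le\overline\alpha<\infty . \tag{4}$$

> **Algorithm (FSB, Algorithms 1 and 2).**
>
> *Initial phase.* On $[0,\tau_0)$, apply $u_t=K_{\rm in}x_t+w_t$, where $A_0+B_0K_{\rm in}$ is Hurwitz. The signal $w_t$ takes independent $N(0,\sigma_w^2I)$ values on $\kappa$ subintervals of equal length, with $\sigma_w>0$.
>
> *Episode $n=0,1,\dots$* Draw a fresh $(p+q)\times p$ matrix $G_n$ of independent standard normal entries, and set
> $$V_n=\Lambda+\int_0^{\tau_n}z_tz_t^\top dt,\qquad \hat\theta_n=V_n^{-1}\Big(\Lambda\mu+\int_0^{\tau_n}z_t\,dx_t^\top\Big)+V_n^{-1/2}G_n . \tag{5}$$
> Apply $u_t=K(\hat\theta_n)x_t$ on $[\tau_n,\tau_{n+1})$.

Each $\hat\theta_n$ has a density, so it is almost surely stabilizable. Let $\mathcal F_n$ be the history up to $\tau_n$, just before $G_n$ is drawn, and put
$$\lambda_n=\underline\lambda(V_n),\qquad L_n=L(\hat\theta_n),\qquad \Phi_n=\int_{\tau_n}^{\tau_{n+1}}x_tx_t^\top dt,\qquad S_n=\int_0^{\tau_n}z_t\,dW_t^\top .$$
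By (1) and (5),
$$V_{n+1}=V_n+L_n\Phi_nL_n^\top,\qquad V_n(\hat\theta_n-\theta_0)=\Lambda(\mu-\theta_0)+S_n+V_n^{1/2}G_n . \tag{6}$$

In Section 5 of their paper, FSB assume that the process remains stable while the algorithm runs. We give this assumption its customary meaning in adaptive control (cf. Chen and Guo 1991).

**Definition 1.** The *stability event* is
$$\mathcal S=\Big\{\int_0^T\|z_t\|^2dt=O(T)\ \text{ and }\ \|x_{\tau_n}\|^2=o(\tau_n)\Big\}.$$

FSB use both properties in the proof of their Lemma 8, where $\Phi_n$ has order $\tau_n$, the gains are bounded, and the terminal states are negligible. Theorem 2 will show that both properties also follow from the estimation bound itself.

## 4. Regret and Estimation Analysis

We now state the main result. Inequalities (8) and (9) are those of FSB's Theorem 2, with the implied constant equal to one.

**Theorem 1 (Rates on Stable Paths).** *Almost surely on $\mathcal S$,*
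$$\|\hat\theta_n-\theta_0\|^2=O\big(\tau_n^{-1/2}e^{C\sqrt{\log\log\tau_n}}\big),\qquad \mathrm{Regret}(T)\le O\big(T^{1/2}e^{C\sqrt{\log\log T}}\big). \tag{7}$$
*In particular, for all sufficiently large $n$ and $T$,*
$$\|\hat\theta_n-\theta_0\|^2\le\frac{\overline\lambda(\Sigma)}{\underline\lambda(\Sigma)}\,(p+q)p\;\tau_n^{-1/2}\log\tau_n, \tag{8}$$
$$\mathrm{Regret}(T)\le\big(\overline\lambda(\Sigma)+\sigma_w^2\big)\tau_0+\frac{\overline\lambda(\Sigma)^2}{\underline\lambda(\Sigma)}\,\frac{\|P_\star\|^6}{\underline\lambda(Q)^6}\,(p+q)p\;T^{1/2}\log T . \tag{9}$$

Since $e^{C\sqrt{\log\log T}}=o(\log T)$, the rates (7) imply (8) and (9) with any positive coefficients. This is why the proof need not track constants.

FSB attach no probability or time range to their inequalities. Their proof passes through a limit inferior (their Lemma 8), so it concerns large times, as does Theorem 1. Bounds that hold from time $\tau_0$ onward are given in Theorem 2.

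### 4.1. Proof of Theorem 1

The argument calls on Lemmas 1–4 of Appendix A. For $M\ge2$, let $\Theta(M)$ be the set of stabilizable $\theta$ with $\|\theta\|\le M$ and $\|P(\theta)\|\le M$. We compare $V_n$ with the deterministic matrix
$$H_n=\tau_nL_\star L_\star^\top+(\tau_0+\tau_n^{1/2})I .$$
Call a path *$\rho$-regular up to $n$* if $V_0\approx_\rho\tau_0I$ and
$$\Phi_k\approx_\rho\tau_kI,\qquad \|P(\hat\theta_k)\|\le e^\rho\qquad\text{for all }k<n .$$

**Proposition 1.** *There is a constant $\rho_0\ge1$ with the following property. Fix $\rho\ge\rho_0$ and let $r_n=\lceil\sqrt{\rho^2+\log(n+1)}\,\rceil$. With probability at least $1-4e^{-2\rho^2}$, for every $n$ up to which the path is $\rho$-regular,*
$$\|\hat\theta_n-\theta_0\|^2\le e^{Cr_n}\tau_n^{-1/2},\qquad \int_{\tau_0}^{\tau_n}\|u_t-K_\star x_t\|^2dt\le e^{Cr_n}\tau_n^{1/2}. \tag{10}$$

**Proof.** Work on the event that the implications in Lemmas 2 and 3 hold for every pair $(n,r_n)$ to which they apply. Its complement has probability at most $2\sum_ne^{-2r_n^2}\le4e^{-2\rho^2}$.

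Let $C_1,C_2$ be the constants in those lemmas. Using (4), enlarge $C_2$ once so that $e^{-r}\tau_0\ge e^{-C_2r}\tau_n^{1/2}$ for all integers $0\le n<r$. We show by strong induction that regularity up to $n$ implies
$$V_n\approx_{r_n^2}H_n,\qquad \|\hat\theta_n-\theta_0\|\le C_1r_n\lambda_n^{-1/2},\qquad \lambda_n\ge e^{-C_2r_n}\tau_n^{1/2}. \tag{11}$$
Assume (11) at all indices $k<n$, and write $r=r_n\ge\rho$.

*The earlier gains are accurate.* For $k<n$, we have $\lambda_k\ge\underline\lambda(\Lambda)$, and hence $\|\hat\theta_k\|\le Cr$. If $\rho_0$ is large, both $\hat\theta_k$ and $\theta_0$ therefore lie in $\Theta(e^r)$. By Lemma 1(a), the map $L$ is $e^{Cr}$-Lipschitz on that set. Together with (11) and (4), this gives
$$R:=\sum_{k<n}\tau_k\|L_k-L_\star\|^2\le e^{Cr}\sum_{k<n}\tau_k^{1/2}\le e^{Cr}\tau_n^{1/2}. \tag{12}$$

*The precision matrix has the expected shape.* Each of the matrices $\sum_{k<n}\tau_kL_kL_k^\top$ and $\sum_{k<n}\tau_kL_\star L_\star^\top$ is at most twice the other plus $2RI$. By (6), regularity, and (4),
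$$V_n\approx_\rho\tau_0I+\sum_{k<n}\tau_kL_kL_k^\top,\qquad \underline\alpha\sum_{k<n}\tau_k\le\tau_n-\tau_0\le\overline\alpha\sum_{k<n}\tau_k .$$
Combining these facts with (12) yields
$$V_n\preceq e^{Cr}H_n,\qquad H_n\preceq e^{Cr}\big(V_n+\tau_n^{1/2}I\big).$$
Moreover, $\tau_n^{1/2}I\preceq e^{Cr}V_n$. For $n\ge1$ this follows from $\lambda_n\ge\lambda_{n-1}$ and (11), and for $n=0$ from $\lambda_0\ge e^{-\rho}\tau_0$. Thus $V_n\approx_{Cr}H_n$, with $C$ independent of $n$ and $\rho$. Taking $\rho_0\ge C$ gives $Cr\le r^2$, which proves the first claim in (11).

*The induction closes.* Lemma 2 turns the first claim into the second. If $n\ge r$, all hypotheses of Lemma 3 have now been verified, and it gives the third claim. If $n<r$, the third claim follows from $\lambda_n\ge\lambda_0\ge e^{-r}\tau_0$ and the choice of $C_2$.

The first bound in (10) follows from (11). The integral in (10) is at most $\sum_{k<n}\|L_k-L_\star\|^2\operatorname{tr}\Phi_k\le pe^\rho R$, so the second follows from (12). ∎

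**Estimation.** By Lemma 4, almost every path in $\mathcal S$ is $\rho$-regular up to every $n$, once $\rho$ is large enough. By the Borel–Cantelli lemma, almost every path lies in the event of Proposition 1 for all large integers $\rho$. For a given path, fix a $\rho$ with both properties. Then (10) holds for all $n$. Since $n=O(\log\tau_n)$, we have $r_n\le\sqrt{\log\log\tau_n}+O(1)$. This proves the first half of (7).

**Regret.** Apply Itô's formula to $x_t^\top P_\star x_t$ and use (3) at $\theta_0$:
$$\int_0^Tz_t^\top Qz_t\,dt=\int_0^T\big\|Q_u^{1/2}(u_t-K_\star x_t)\big\|^2dt+T\operatorname{tr}(P_\star\Sigma)+x_0^\top P_\star x_0-x_T^\top P_\star x_T+2\int_0^Tx_t^\top P_\star\,dW_t .$$
The optimal trajectory satisfies the same identity without the first term on the right. Subtracting, and writing $N_T=2\int_0^T(x_t-x_t^\star)^\top P_\star\,dW_t$, we get
$$\mathrm{Regret}(T)\le\|Q_u\|\int_0^T\|u_t-K_\star x_t\|^2dt+x_T^{\star\top}P_\star x_T^\star+N_T . \tag{13}$$
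For $\tau_{n-1}\le T<\tau_n$, (10) and (4) bound the first term by $O(T^{1/2}e^{C\sqrt{\log\log T}})$. The second term is $O(\log T)$ by (F2). On $\mathcal S$, (F2) also gives $\langle N\rangle_T=O(T)$, so the third term is $O(\sqrt{T\log\log T})$ by (F1). This proves (7), and hence (8) and (9). ∎

## 5. Stability of the Controlled Process

A Gaussian draw may produce a destabilizing gain in any episode, so we next ask how restrictive the event $\mathcal S$ is. The condition $\kappa\ge\tau_0^2$ below is among those in FSB's stabilization theorem.

**Theorem 2 (Necessity and Probability of Stability).**

*(i) Up to a null set, $\mathcal S=\{\hat\theta_n\to\theta_0\}$.*

*(ii) For each $\delta>0$ there is a finite $\tau_\delta$ such that the following holds with probability at least $1-\delta$ whenever $\tau_0\ge\tau_\delta$ and $\kappa\ge\tau_0^2$. The event $\mathcal S$ occurs, (8) holds for every $n\ge0$, and (9) holds for every $T\ge\tau_0$, with its first term multiplied by a constant $c_0$ depending only on $\theta_0,Q,K_{\rm in}$.*

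By part (i), any stability hypothesis under which the estimation bound is true must imply $\mathcal S$ almost surely. Part (ii) needs no stability hypothesis.

### 5.1. Proof of Theorem 2

By continuity, there is a closed ball $\mathcal B$ of stabilizable parameters centered at $\theta_0$ such that
$$F^\top P_\star+P_\star F\preceq-Q_x/2\qquad\text{for all }F=\theta_0^\top L(\theta),\ \theta\in\mathcal B .$$
Define the *$m$-guarded run* using the same noise and draws as the algorithm, except that it applies $K_\star$ in any episode $k\ge m$ whose sample lies outside $\mathcal B$. Lemma 5 in Appendix B gives moment bounds for this run.

**(i)** Theorem 1 gives one inclusion. Conversely, if $\hat\theta_n\to\theta_0$, then the algorithm coincides with the $m$-guarded run for some $m$. Since $\sum_k\tau_k^{-1/2}<\infty$, Lemma 5(a), Markov's inequality, and Borel–Cantelli show that each guarded run almost surely has $\Phi_k=O(\tau_k)$ and $\|x_{\tau_k}\|^2=o(\tau_k)$. Its gains are bounded, so it satisfies Definition 1.

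**(ii)** Let $\tau_0\to\infty$ and set $\rho=\sqrt{\log\log\tau_0}$. Call an event *likely* if its probability tends to one, uniformly over $\kappa\ge\tau_0^2$ and over schedules obeying (4).

During the initial phase, $z_t$ is a fixed invertible linear image of $(x_t,w_t)$. Also, $\sum_k\tau_k^{-1/2}\le C\tau_0^{-1/2}$. By Lemma 5 and Markov's inequality, the $0$-guarded run is therefore likely to satisfy $V_0\approx_\rho\tau_0I$, $\Phi_k\approx_\rho\tau_kI$ for all $k$, and
$$\|Q_u\|\int_0^{\tau_0}\|u_t-K_\star x_t\|^2dt\le c_0\big(\overline\lambda(\Sigma)+\sigma_w^2\big)\tau_0 .$$
Intersect this event with the likely event of Proposition 1. Since $n\le C\log\tau_n$, the factor $e^{Cr_n}$ in (10) is at most $(\log\tau_n)^{3/4}$ for all $n$, once $\tau_0$ is large.

Suppose that $\nu$ is the first index with $\hat\theta_\nu\notin\mathcal B$. The algorithm agrees with the guarded run until $\tau_\nu$, and $P$ is bounded on $\mathcal B$. For large $\tau_0$, the path is thus $\rho$-regular up to $\nu$, and (10) gives $\hat\theta_\nu\in\mathcal B$, a contradiction. Hence the two runs agree forever, $\mathcal S$ occurs, and (10) holds for all $n$.

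For the guarded run, $\mathbb EN_T^2\le CT$. Doob's inequality gives
$$\sum_{n\ge0}\mathbb P\Big(\sup_{T\le\tau_{n+1}}|N_T|>\tau_n^{1/2}(\log\tau_n)^{3/4}\Big)\le C\sum_{n\ge0}(\log\tau_n)^{-3/2}\longrightarrow0 .$$
By (F2), it is also likely that $\|x^\star_T\|^2\le T^{1/2}$ for all $T\ge\tau_0$. So, by (13), it is likely that
$$\mathrm{Regret}(T)\le c_0\big(\overline\lambda(\Sigma)+\sigma_w^2\big)\tau_0+CT^{1/2}(\log T)^{3/4}\qquad\text{for all }T\ge\tau_0 .$$
In both bounds, the spare factor $(\log\tau_0)^{1/4}$ absorbs the remaining constants. ∎

## 6. Concluding Remarks

The square-root rates of TS come from one mechanism: a wide posterior moves the gain, and the moving gain increases the determinant of the precision matrix. We neither use nor prove FSB's intermediate claim that $\liminf_n\lambda_n/\tau_n^{1/2}>0$. The slightly weaker bound in (11) suffices because the squared confidence radius has order $\log\log\tau_n$ in place of $\log\tau_n$.

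We have not made $C$ or $\tau_\delta$ explicit, and we have not revisited FSB's separate exponential bound for the initial stabilization step. We also leave open whether $\mathcal S$ has probability one for every $\tau_0$. That would mean TS always recovers from destabilizing draws without intervention.

## Organization of Appendices

Appendix A contains the four lemmas behind Theorem 1. Appendix B contains moment bounds needed only for Theorem 2.

## Appendix A. Lemmas in the Proof of Theorem 1

### A.1. Response of the optimal gain to the drift

**Lemma 1.** *Let $M\ge2$ and $\theta,\theta'\in\Theta(M)$.*

*(a) We have $\|L(\theta')-L(\theta)\|\le M^C\|\theta'-\theta\|$.*

*(b) If $\theta'-\theta=vh^\top$ for a unit vector $v\in\mathbb R^{p+q}$ and some $h\in\mathbb R^p$, then*
$$\|h\|\le M^C\big(\|L(\theta)^\top v\|+\|L(\theta')^\top v\|\big).$$

**Proof.** Primes mark quantities attached to $\theta'$. Put $\Delta=\theta'-\theta$ and $X=P'-P$. The definitions give $\|L\|,\|D\|\le M^C$. Polarizing (3) shows that, for every matrix of the form $\tilde L=[I,\tilde K^\top]^\top$,
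$$\tilde L^\top QL+PD+\tilde L^\top\theta P=0 . \tag{14}$$
The choice $\tilde L=L$ gives $D^\top P+PD\preceq-Q_x$. Testing this on an eigenvector of $P$ yields $\|P^{-1}\|\le2\|D\|/\underline\lambda(Q)\le M^C$. Integrating it along $e^{Dt}\zeta$ yields $\int_0^\infty\|e^{Dt}\zeta\|^2dt\le M/\underline\lambda(Q)$ for unit vectors $\zeta$. The same bounds hold for $\theta'$.

Now take (14) for $\theta'$ with $\tilde L=L$, and subtract the transpose of (14) for $\theta$ with $\tilde L=L'$. The result is
$$D^\top X+XD'=-U,\qquad U=L^\top\Delta P'+P\Delta^\top L' .$$
Since $D$ and $D'$ are Hurwitz, $X=\int_0^\infty e^{D^\top t}Ue^{D't}dt$. By Cauchy–Schwarz,
$$\|X\|\le M^C\big(\|L^\top\Delta\|+\|L'^\top\Delta\|\big). \tag{15}$$
Part (a) follows, because $(K-K')^\top=\big(P'(B'-B)+XB\big)Q_u^{-1}$.

For (b), let $\eta=\|L^\top v\|+\|L'^\top v\|$. Since $\|h\|\le2M$, we may assume $\eta\le1/2$, and (15) gives $\|X\|\le M^C\eta$. Split $v=[a^\top,b^\top]^\top$ with $b\in\mathbb R^q$, so that $L^\top v=a+K^\top b$ and $B'-B=hb^\top$. Then
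$$1\le\|a\|+\|b\|\le\eta+(1+\|K\|)\|b\|,$$
so $\|b\|\ge M^{-C}$. Finally,
$$(b^\top Q_u^{-1}b)\,P'h=(L-L')^\top v-XBQ_u^{-1}b .$$
The left side has norm at least $M^{-C}\|h\|$, and the right side has norm at most $M^C\eta$. ∎

### A.2. Estimation error for a precision matrix of known shape

**Lemma 2.** *There is a constant $C_1$ such that, for any fixed integers $n\ge0$ and $r\ge1$, the following implication holds with probability at least $1-e^{-2r^2}$:*
$$V_n\approx_{r^2}H_n\quad\Longrightarrow\quad\|\hat\theta_n-\theta_0\|\le C_1r\lambda_n^{-1/2}.$$

**Proof.** Let $s$ be the $j$th column of $S_n$ divided by $\Sigma_{jj}^{1/2}$. Put $Z=V_n-\Lambda$ and $J=e^{-r^2}H_n$. For each fixed vector $a$, the variable $\exp(a^\top s-\frac12a^\top Za)$ is the terminal value of a nonnegative local martingale started at one. Its mean is therefore at most one. Averaging over $a\sim N(0,J^{-1})$ gives
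$$\mathbb E\bigg[\Big(\frac{\det J}{\det(J+Z)}\Big)^{1/2}\exp\Big(\tfrac12s^\top(J+Z)^{-1}s\Big)\bigg]\le1 .$$
On the event $\mathcal A=\{V_n\approx_{r^2}H_n\}$, we have $J+Z\preceq2V_n\preceq2e^{2r^2}J$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal A}\exp(s^\top V_n^{-1}s/4)\big]\le(2e^{2r^2})^{(p+q)/2}.$$
Also, $\mathbb E\exp(\|G_n\|^2/4)\le C$. Apply Markov's inequality to $G_n$ and to each of the $p$ columns. Outside an event of probability $e^{-2r^2}$, we obtain $\|V_n^{-1/2}S_n\|+\|G_n\|\le Cr$ on $\mathcal A$. Since $V_n\succeq\Lambda$, (6) then gives $\|V_n^{1/2}(\hat\theta_n-\theta_0)\|\le C_1r$. ∎

### A.3. Growth of the determinant over a window of episodes

**Lemma 3.** *There is a constant $C_2$ such that, for any fixed integers $1\le r\le n$, the following implication holds with probability at least $1-e^{-2r^2}$. If*

- *$V_{n-r}\approx_{r^2}H_{n-r}$ and $V_n\approx_{r^2}H_n$, and*
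- *$\hat\theta_k\in\Theta(e^r)$ and $\Phi_k\succeq e^{-r}\tau_kI$ for $n-r\le k<n$,*

*then $\lambda_n\ge e^{-C_2r}\tau_n^{1/2}$.*

**Proof.** Let $v_k$ be an $\mathcal F_k$-measurable unit eigenvector of $V_k$ for the eigenvalue $\lambda_k$. Define $\xi_k=\lambda_k^{1/2}\|L_k^\top v_k\|$ if $\hat\theta_k\in\Theta(e^r)$, and $\xi_k=\infty$ otherwise.

We first show that $\xi_k$ is rarely small. Condition on $\mathcal F_k$ and on $(I-v_kv_k^\top)G_k$. By (5), $\hat\theta_k$ is then a fixed matrix plus $\lambda_k^{-1/2}v_kg^\top$, where $g=G_k^\top v_k\sim N(0,I_p)$. By Lemma 1(b), any two values of $g$ that give $\xi_k\le\epsilon$ are within $e^{Cr}\epsilon$ of each other. This confines the first coordinate of $g$ to an interval of that length, so
$$\mathbb P(\xi_k\le\epsilon\mid\mathcal F_k)\le e^{Cr}\epsilon\qquad\text{for all }\epsilon>0 .$$
Consequently,
$$\mathbb E\big[\xi_k^{-1/2}\mid\mathcal F_k\big]\le\int_0^\infty\min(1,e^{Cr}s^{-2})\,ds=2e^{Cr/2}.$$
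Successive conditioning gives $\mathbb E\prod_{k=n-r}^{n-1}\xi_k^{-1/2}\le e^{Cr^2}$. By Markov's inequality, with probability at least $1-e^{-2r^2}$,
$$\prod_{k=n-r}^{n-1}\xi_k^2\ge e^{-Cr^2}.$$

Suppose that this bound and the hypotheses hold. All eigenvalues of $V_k^{-1/2}V_{k+1}V_k^{-1/2}$ are at least one, so its determinant is at least its quadratic form at $v_k$. For $n-r\le k<n$, (6) and (4) give
$$\frac{\det V_{k+1}}{\det V_k}\ge\frac{v_k^\top L_k\Phi_kL_k^\top v_k}{\lambda_k}\ge e^{-r}\frac{\tau_k\,\xi_k^2}{\lambda_k^2}\ge e^{-Cr}\frac{\tau_n}{\lambda_n^2}\,\xi_k^2 .$$
On the other hand, $H_n\preceq(1+\overline\alpha)^rH_{n-r}$, so the first hypothesis gives $V_n\preceq e^{Cr^2}V_{n-r}$. Multiplying over the window,
$$e^{Cr^2}\ge\frac{\det V_n}{\det V_{n-r}}\ge e^{-Cr^2}\Big(\frac{\tau_n}{\lambda_n^2}\Big)^r .$$
Taking $2r$th roots finishes the proof. ∎

### A.4. Regularity of stable paths

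**Lemma 4.** *For almost every path in $\mathcal S$, there is a finite $\rho$ such that the path is $\rho$-regular up to every $n$.*

**Proof.** For $s<t$, Itô's formula gives
$$x_tx_t^\top-x_sx_s^\top=\int_s^t\big(\theta_0^\top zx^\top+xz^\top\theta_0\big)\,dt'+(t-s)\Sigma+\int_s^t\big(x\,dW^\top+dW\,x^\top\big). \tag{16}$$
Put $Y_n=\int_0^{\tau_n}z_tx_t^\top dt$. On $\mathcal S$, (F1) gives $S_n=o(\tau_n)$, so
$$\theta_0^\top Y_n+Y_n^\top\theta_0=-\tau_n\Sigma+o(\tau_n). \tag{17}$$

*State covariances.* Subtract (17) at $n$ from (17) at $n+1$, and test the result on a unit vector $\zeta$. By Cauchy–Schwarz, uniformly in $\zeta$,
$$\big(\underline\alpha\,\underline\lambda(\Sigma)-o(1)\big)\tau_n\le2\|\theta_0\|\Big(\int_0^{\tau_{n+1}}\|z_t\|^2dt\Big)^{1/2}\big(\zeta^\top\Phi_n\zeta\big)^{1/2}.$$
The integral is $O(\tau_n)$, so $\liminf_n\underline\lambda(\Phi_n)/\tau_n>0$. The bound $\Phi_n=O(\tau_n)$ is immediate from Definition 1.

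*Riccati solutions.* Almost surely $\|G_n\|=O(n)=O(\log\tau_n)$, and $V_n=O(\tau_n)$ on $\mathcal S$. Thus (6) gives $V_n(\hat\theta_n-\theta_0)=o(\tau_n)$. The matrix $Y_n$ consists of the first $p$ columns of $V_n(I-V_n^{-1}\Lambda)$, and $V_n^{-1}$ is bounded. Hence $(\hat\theta_n-\theta_0)^\top Y_n=o(\tau_n)$, and (17) remains true with $\hat\theta_n$ in place of $\theta_0$.

Now integrate (3) along the observed path with $\theta=\hat\theta_n$. Its right side is nonnegative, so for large $n$,
$$\int_0^{\tau_n}z_t^\top Qz_t\,dt\ge-\operatorname{tr}\Big(P(\hat\theta_n)\big(\hat\theta_n^\top Y_n+Y_n^\top\hat\theta_n\big)\Big)\ge\tfrac12\tau_n\,\underline\lambda(\Sigma)\operatorname{tr}P(\hat\theta_n).$$
The left side is $O(\tau_n)$, so $P(\hat\theta_n)$ is bounded.

*Early episodes.* We have $V_0\succ0$. Almost surely every $\Phi_k\succ0$ as well, because $x$ has quadratic variation $t\Sigma$ and so cannot stay in a hyperplane on an interval. Enlarging $\rho$ therefore covers $V_0$ and the finitely many remaining indices. ∎

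## Appendix B. Auxiliary Lemma in the Proof of Theorem 2

### B.1. Moments of guarded runs

For a Hurwitz matrix $F$, let $\Gamma(F)=\int_0^\infty e^{Ft}\Sigma e^{F^\top t}dt\succ0$, which solves $F\Gamma+\Gamma F^\top=-\Sigma$. Let $F_{\rm in}=A_0+B_0K_{\rm in}$, and let $F_k$ be the true closed-loop matrix of the $m$-guarded run in episode $k\ge m$. The $F_k$ range over a fixed compact set of Hurwitz matrices, so $\Gamma(F_k)\approx_CI$.

**Lemma 5.** *(a) In the $m$-guarded run, for $t\ge\tau_m$ and $k\ge m$,*
$$\mathbb E\big[\|x_t\|^2\mid\mathcal F_m\big]+\tau_k^{-1/2}\,\mathbb E\big[\|\Phi_k-(\tau_{k+1}-\tau_k)\Gamma(F_k)\|\mid\mathcal F_m\big]\le C\big(1+\|x_{\tau_m}\|^2\big).$$

*(b) If $\tau_0\ge1$ and $\kappa\ge\tau_0^2$, then $\mathbb E\|x_t\|^2\le C$ for $t\le\tau_0$, and*
$$\mathbb E\,\bigg\|\int_0^{\tau_0}\begin{bmatrix}x_t\\w_t\end{bmatrix}\begin{bmatrix}x_t\\w_t\end{bmatrix}^\top dt-\tau_0\,\mathrm{diag}\big(\Gamma(F_{\rm in}),\sigma_w^2I\big)\bigg\|\le C\tau_0^{1/2}.$$

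**Proof.** (a) After time $\tau_m$, the drift of $x_t^\top P_\star x_t$ is at most $-\frac12x_t^\top Q_xx_t+\operatorname{tr}(P_\star\Sigma)$. Grönwall's inequality gives the second-moment bound.

By (16) and the Itô isometry, the matrix $F_k\Phi_k+\Phi_kF_k^\top+(\tau_{k+1}-\tau_k)\Sigma$ then has conditional mean norm at most $C(1+\|x_{\tau_m}\|^2)\tau_k^{1/2}$. The maps $X\mapsto F_kX+XF_k^\top$ have uniformly bounded inverses, and applying them proves (a).

(b) Variation of constants and Minkowski's inequality give $\mathbb E\|x_t\|^2\le C$. Let $\epsilon=\tau_0/\kappa\le1/\tau_0$. By independence, $\int_0^{\tau_0}w_tw_t^\top dt-\tau_0\sigma_w^2I$ has mean norm at most $C\epsilon\sqrt\kappa\le C$. Next,
$$\int_0^{\tau_0}x_tw_t^\top dt=\epsilon\sum_{j<\kappa}x_{j\epsilon}w_{j\epsilon}^\top+\sum_{j<\kappa}\int_{j\epsilon}^{(j+1)\epsilon}(x_t-x_{j\epsilon})w_{j\epsilon}^\top\,dt .$$
The first term is a sum of martingale differences, so its mean norm is at most $C\epsilon\sqrt\kappa\le C$. Since $\mathbb E\|x_t-x_{j\epsilon}\|^2\le C\epsilon$, the second has mean norm at most $C\tau_0\sqrt\epsilon\le C\tau_0^{1/2}$.

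The argument in (a) now applies to $\int_0^{\tau_0}x_tx_t^\top dt$ with $F_{\rm in}$ in place of $F_k$. The only additional terms in (16) are $B_0\int_0^{\tau_0}w_tx_t^\top dt$ and its transpose, which have just been bounded. ∎
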